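# Interactive Mining with One Unordered Attribute: A Proof by Neighbor Deletion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wang and Wong studied how to find a user's favorite among $n$ tuples by asking the user to compare two tuples at a time. The user is assumed to pick, without mistakes, the tuple closer to an unknown expected tuple. Their main theorem concerns one ordered and one unordered attribute. Their algorithm *DI* divides the space of expected tuples into the fewest partitions in $O(n\log n)$ time and then asks $O(\log n)$ questions, which is asymptotically optimal.

We derive the guarantees of *DI* from one identity and one short lemma on deleting neighbors in a sorted list. The proof also shows that the optimal number of questions does not depend on the division: a single question halves *any* list sorted by the unordered attribute. The exact worst-case optimum, $\lceil\log_2 n\rceil$ questions, therefore needs no partitions, convex hull or lower envelope. The proof allows ties and extends to any number of ordered attributes, provided that only one attribute is unordered.

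## 1 INTRODUCTION

An attribute is *ordered* if all users agree on which values are better, and *unordered* otherwise. For example, every tenant wants a low rent, but tenants disagree about the best floor. An agent who does not know a tenant's ideal floor can show two apartments and ask which is better. Wang and Wong [9] formalized this task as problem *IOU* (Interactive Mining with Ordered and Unordered Attributes). The goal is to identify the user's favorite tuple with few such questions.

Their main theorem is the optimality of algorithm *DI* for one ordered and one unordered attribute. It has three parts.

- **(A)** Some datasets require $\Omega(\log n)$ questions [9, Theorem 3.2].
- **(B)** *DI* divides the space of expected tuples into the fewest partitions in $O(n\log n)$ time [9, Theorem 4.3].
- **(C)** *DI* finds the favorite tuple with $O(\log n)$ questions and is thus asymptotically optimal [9, Theorem 4.5 and Corollary 4.6].

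The original proof tracks how the partitions change when a tuple is inserted, shows their minimality by induction, and then searches among them. We only track whether a favorite tuple is still in the list.

**Contributions.** For one unordered attribute and a user who makes no mistakes, we obtain the following.

- We prove (B) and (C) from a single deletion lemma. Part (A) is the usual counting argument, which we include. No outside result is needed beyond sorting in $O(n\log n)$ time.
- We show that the division can be skipped altogether, with the same bounds of $\lceil\log_2 n\rceil$ questions and $O(n\log n)$ time. The binary search of *DI* is a special case of the resulting halving rule.

Section 2 reviews the earlier proofs. Section 3 defines the problem and proves the lower bound and the deletion lemma. Section 4 proves (B) and (C). Section 5 extends the proof to line segments in any dimension, and Section 6 concludes.

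## 2 RELATED WORK

Section 2.1 covers earlier bounds on the number of questions. Section 2.2 covers the geometric techniques that we borrow.

### 2.1 Interactive Queries

The closest predecessor of *DI* is due to Xie, Wong and Lall [11]. For linear utility functions on two attributes, they compute a convex hull and run a binary search on its vertices. Wang, Wong and Xie [10] divide the utility space before searching it for one of the top-$k$ tuples. In both works, as in [9], the search relies on a structure that must first be built and proved correct.

Jamieson and Nowak [7] note that binary search learns the whole ranking in one dimension. In our setting, this amounts to searching the crossing points of all pairs of tuples. That argument is short, but it lists quadratically many crossing points, asks up to about $2\log_2 n$ questions, and says nothing about *DI* or the division. Zhang, Tatti and Gionis [12] handle linear utilities in any dimension by random sampling, but their guarantee is for an approximate favorite.

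### 2.2 Geometric Techniques

Squared distances become linear functions after a common term is removed [5]. This turns (B) into computing the lower envelope of lines. The standard method is the scan of Graham [6] and Andrew [1], known in this form as the convex hull trick [3]. It gives the simplest earlier route to (B) and (C) that we know. One shows that the scan preserves the envelope, then that the values of the remaining lines are unimodal, and finally that binary search finds their minimum. The linearization, the redundancy test and the running-time count used below all come from this literature.

Our choice of question adapts the prune-and-search method of Megiddo [8] and Dyer [4]. They form disjoint pairs of lines, test the median crossing point, and discard a quarter of the lines. We use all the *overlapping* pairs of neighbors in slope order, which discards half. We are not aware of an earlier use of this variant for the present problem.

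Our proof is simpler than the envelope proof in two respects. (1) The optimal question bound needs neither the scan nor unimodality: the upper bound consists of identity (1) and Lemmas 3.2 and 4.3. (2) For *DI* itself, the scan, the partitions and the search are all justified by the same lemma, with no general-position assumption.

## 3 PROBLEM DEFINITION

### 3.1 Terminologies

We use the model of [9], a form of Coombs's ideal point model [2]. A dataset $D$ is a set of $n$ points in $[0,1]^d$. The user has an unknown *expected point* $e$. In an ordered dimension, $e$ takes the largest value occurring in $D$. In an unordered dimension, it lies anywhere between the smallest and the largest value. The set of possible $e$ is the *expected space* $\mathcal E$. A *favorite point* is any $p\in D$ minimizing $\|p-e\|$.

In the *special case*, $d=2$, the first dimension is ordered and the second is unordered. With the normalization of [9], $e=(1,t)$ for some $t\in[0,1]$. We write $f_t(p)=\|p-(1,t)\|$.

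A *division* covers $[0,1]$ by closed intervals with disjoint interiors, called *partitions*. Each partition must have a point of $D$ that is a favorite for every $t$ in it.

### 3.2 Interactive Framework

A question shows two points of $D$, and the user picks the one closer to $e$. In a tie, either answer is allowed. Running times count arithmetic operations and comparisons.

**Problem 1 (IOU [9]).** *Given $D$, return a favorite point after as few questions as possible.*

### 3.3 Lower Bound

**Theorem 3.1.** *For every $n\ge2$ and every dimensionality with at least one unordered dimension, there is a dataset of $n$ points on which any always-correct algorithm asks at least $\lceil\log_2 n\rceil$ questions in the worst case.*

*Proof.* Let the last dimension be unordered, and take the points $(1,\dots,1,\frac{i}{n-1})$ for $0\le i<n$. Each lies in $\mathcal E$ and is the only favorite when $e$ equals it. An algorithm asking at most $r$ questions has at most $2^r$ outputs, once its random choices (if any) are fixed. Hence $2^r\ge n$. □

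### 3.4 Problem Characteristics

Consider the special case. Among points with the same second coordinate, the one with the largest first coordinate is strictly closest for every $t$, so we keep only that one. A *sorted list* is a list of points with strictly increasing second coordinates.

Expanding the square gives $f_t(p)^2=f_0(p)^2-2t\,p[2]+t^2$. Thus, for $p[2]<q[2]$,

$$
f_t(q)^2-f_t(p)^2=2\,(q[2]-p[2])\,\big(\tau(p,q)-t\big),
\qquad
\tau(p,q)=\frac{f_0(q)^2-f_0(p)^2}{2\,(q[2]-p[2])}. \tag{1}
$$

So $p$ is at least as close as $q$ exactly when $t\le\tau(p,q)$, and $q$ is at least as close as $p$ exactly when $t\ge\tau(p,q)$.

The *thresholds* of a sorted list $C=\langle q_1,\dots,q_k\rangle$ are $\tau_j=\tau(q_j,q_{j+1})$ for $1\le j<k$. They may occur in any order. The symbols $k$, $q_j$ and $\tau_j$ always refer to the current list.

**Lemma 3.2 (Deletion).** *Let a sorted list $C$ contain a favorite point, and let $J\subseteq\{1,\dots,k-1\}$. A favorite point remains after either of the following operations.*

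- **(L)** *If $t\ge\tau_j$ for all $j\in J$, delete the left points $q_j$, $j\in J$.*
- **(R)** *If $t\le\tau_j$ for all $j\in J$, delete the right points $q_{j+1}$, $j\in J$.*

*Proof.* In (L), by (1), each deleted point has a right neighbor that is at least as close. Hence the rightmost favorite in $C$ is not deleted. Symmetrically, (R) does not delete the leftmost favorite. □

## 4 SPECIAL CASE OF IOU

Algorithm 1 consists of an optional division step (Section 4.1) and the interaction (Section 4.2). We will see that with the division step it is *DI*.

**Algorithm 1: Neighbor deletion**

**Input:** A point set $D$ with one ordered and one unordered dimension
**Output:** A favorite point

1. Let $C$ be the sorted list obtained from $D$ as in Section 3.4.
2. *(Optional.)* While $C$ has a redundant point, delete the leftmost one.
3. While $k=|C|>1$:
   - Rank the indices $1,\dots,k-1$ by increasing $\tau_j$, breaking ties arbitrarily.
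   - Let $m$ be the index of rank $h=\lfloor k/2\rfloor$, and show $q_m$ and $q_{m+1}$.
   - If the user picks $q_m$, delete all $q_{j+1}$ with $j$ of rank at least $h$.
   - Otherwise, delete all $q_j$ with $j$ of rank at most $h$.
4. Return the remaining point.

### 4.1 Dividing the Expected Space

Put $\tau_0=0$ and $\tau_k=1$. Call $q_j$ *redundant* if $\tau_j\le\tau_{j-1}$. A list with one point has no redundant point.

A deletion can change the redundancy of only the two neighbors. Step 2 can therefore be carried out by a pointer that starts at the head of a linked list. If the current point is not redundant, the pointer advances. Otherwise, the point is deleted and the pointer moves to its predecessor, or to the new head if there is none.

This is the scan of *DI*, whose intersection $\wedge_{p,q}$ is the point $(1,\tau(p,q))$. On reading the next point $p$, *DI* discards points backward until it reaches a $q_l$ with $\tau(q_l,p)>\tau_{l-1}$, that is, one that is not redundant. Our conventions also settle three cases that the pseudocode of [9] does not treat: equal second coordinates, a backward scan that finds no such $q_l$, and a last intersection at or beyond the top of $\mathcal E$.

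*Example 4.1.* Table 1 of [9] has the points $p_1,\dots,p_5=(1,0)$, $(0.8,0.4)$, $(0.6,0.6)$, $(0.7,0.8)$, $(0.2,1)$. Their thresholds are $0.25$, $0.8$, $0.525$ and $2.275$. Step 2 deletes $p_3$ and then $p_5$. It leaves $\langle p_1,p_2,p_4\rangle$, with thresholds $0.25$ and $0.6625$.

**Theorem 4.2.** *In the special case, Steps 1 and 2 take $O(n\log n)$ time. Afterward, $q_j$ is a favorite for every $t\in\Theta_j=[\tau_{j-1},\tau_j]$, and $\Theta_1,\dots,\Theta_k$ is a division with the fewest partitions.*

*Proof.* Fix $t\in[0,1]$. If $q_j$ is redundant, then $t\ge\tau_j$ or $t\le\tau_{j-1}$. The former holds when $j=1$, and the latter when $j=k$. So deleting $q_j$ is an instance of (L) or (R), and a favorite remains. When Step 2 stops, no point is redundant, which means

$$0=\tau_0<\tau_1<\dots<\tau_k=1. \tag{2}$$

If $t\in\Theta_j$, then (R) allows us to delete all points after $q_j$, and (L) all points before it. Hence $q_j$ is a favorite.

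By Section 3.4, two distinct points of $D$ tie for at most one $t$. Since $\Theta_j$ has positive length, it contains a $t$ for which $q_j$ is the only favorite. Every division therefore has at least $k$ partitions.

Sorting takes $O(n\log n)$ time. The number of points at or after the pointer never grows and drops with each advance. So Step 2 makes at most $n$ advances and $n$ deletions, each in constant time. □

### 4.2 Interacting with a User

The next lemma uses nothing from Section 4.1.

**Lemma 4.3 (Halving).** *Let $C$ be any sorted list of $k\ge2$ points that contains a favorite. One round of Step 3 leaves at most $\lceil k/2\rceil$ points, including a favorite.*

*Proof.* If the user picks $q_m$, then $t\le\tau_m\le\tau_j$ for the $k-h$ indices $j$ of rank at least $h$. So (R) applies and leaves $h$ points. Otherwise, $t\ge\tau_m\ge\tau_j$ for the $h$ indices $j$ of rank at most $h$. So (L) applies and leaves $k-h$ points. □

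*Example 4.4.* Take the five points of Example 4.1 with $t=0.5$, and skip Step 2. The threshold of rank 2 is $\tau_3=0.525$, so the user compares $p_3$ with $p_4$ and picks $p_3$. This shows that $t\le\tau_3,\tau_2,\tau_4$. Hence $p_4$, $p_3$ and $p_5$ are deleted, including the point just picked. A second question selects $p_2$ over $p_1$.

**Theorem 4.5.** *In the special case, Algorithm 1, with or without Step 2, returns a favorite point after at most $\lceil\log_2 n\rceil$ questions and $O(n\log n)$ time. In particular, so does DI.*

*Proof.* The list entering Step 3 contains a favorite, by Theorem 4.2 if Step 2 was run. By Lemma 4.3, after $r$ rounds it still contains a favorite and has at most $\lceil n/2^r\rceil$ points. This gives the bound on questions. A round takes $O(k\log k)$ time and the list sizes sum to $O(n)$, which gives the time bound.

If Step 2 was run, the thresholds increase by (2), so each index equals its rank. Step 3 then shows the middle pair $q_h,q_{h+1}$ and keeps the half containing the chosen point. The thresholds of that half again increase. This is exactly the interaction of *DI*. For odd $k$, the other middle pair, $h=\lceil k/2\rceil$, works equally well in Lemma 4.3. □

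Theorems 3.1 and 4.5 give the following.

**Corollary 4.6.** *In the special case, the optimal worst-case number of questions over datasets of $n$ points is exactly $\lceil\log_2 n\rceil$, and DI attains it.*

## 5 GENERAL CASE OF IOU: LINE SEGMENTS

The proof only needs the expected point to range over a line segment.

**Corollary 5.1.** *Let $D\subset\mathbb R^d$ have $n$ points, and let $[e_1,e_2]$ be a given segment. The segment can be divided into the fewest partitions in $O(dn+n\log n)$ time. If the expected point is known to lie on it, a favorite can be found within the same time using at most $\lceil\log_2 n\rceil$ questions.*

*Proof.* Put $v=e_2-e_1$, $f_t(p)=\|p-e_1-tv\|$ and $s(p)=(p-e_1)\cdot v$. Then

$$f_t(p)^2=f_0(p)^2-2t\,s(p)+t^2\|v\|^2,$$

so (1) holds with $s(p)$ in place of $p[2]$. All values $s(p)$ and $f_0(p)^2$ can be computed in $O(dn)$ time. Points that agree in both values are interchangeable for every $t$, and we treat them as one. Among points with equal $s(p)$, keep the one with the smallest $f_0(p)$. Lemma 3.2 and Section 4 now apply unchanged. □

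With one unordered dimension and any number of ordered ones, $\mathcal E$ is a segment. By Theorem 3.1, the worst-case optimum is then again $\lceil\log_2 n\rceil$.

Corollary 5.1 also replaces the separate argument [9, Lemma 5.8] for the segment divisions used by algorithm *EDI*. Halving the lists of $c$ such segments costs at most $c\lceil\log_2 n\rceil$ questions, which is the count in [9, Theorem 5.10]. We give no bound on $c$ and claim no optimality for two or more unordered dimensions.

## 6 CONCLUSION

With one unordered attribute, the comparison of two neighbors in a sorted list is decided by a threshold. Deleting the losers on one side never removes all favorite points. This fact justifies the scan, the division and the binary search of *DI*. Applied at the median threshold, it gives the optimal $\lceil\log_2 n\rceil$ questions without any division of the expected space.
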